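# The Depth Cost of Layer-wise Equivariance and its Exact Compensation in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise equivariant networks approximate large classes of symmetric functions. Much less is known about which ReLU networks they reproduce exactly: existing guarantees cover two layers, assume identifiability, or multiply the size by the order of the group. We first exhibit a drawback that no width can repair. A ReLU DeepSets network needs exactly $n-1$ hidden layers to compute the maximum of $n$ numbers, to sort them, or to distinguish all multisets. We then show that this is essentially the worst case. For every finite group and every hidden permutation representation, a ReLU network on $\mathbb R^D$ that can be approximated at depth $L$ can be computed exactly at depth $L+D+O(\log D)$. For permutation actions and bias-free rational targets, exact computation is also only polynomially more expensive in size than approximation to polynomially many digits. For clouds of $n$ points in $\mathbb R^d$, we reduce the enlargement factor from $n!$ to $dn^3$. Finally, features on pairs make the extra depth logarithmic.

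## 1 Introduction

The usual way to build a symmetry into a model is to fix how the group permutes the hidden neurons and to make each layer commute with this action. Chen et al. (2026) compared such layer-wise equivariant networks (LENs) with general equivariant networks (GENs), for which only the input-output map is constrained. They showed that a two-layer invariant GEN is a LEN of at most twice the size. For deeper networks they use $|G|$ copies of the GEN, permuted by the regular representation. On sets of $n$ points this means $n!$ copies, and it replaces the architecture by a different one.

A practitioner keeps the hidden representation fixed and adds channels or layers. We therefore fix the set $X$ on which hidden features live and ask whether, for a GEN $F$,

$$
F\in\overline{\{\text{LENs on }X\}}\quad\Longrightarrow\quad F\in\{\text{LENs on }X\},
$$

and at what cost in depth and size. Here the bar denotes pointwise limits. There is reason to doubt the implication, because piecewise linear features followed by one sum pooling cannot even distinguish all multisets (Amir et al., 2023).

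**Flat patches and pooled thresholds.** Our two tools concern inputs with nearly equal coordinates. The first shows that moving one point out of a cluster neutralizes a whole layer, however wide. The second is a recursion that sorts $n$ numbers with $n-1$ layers of ReLU and sum pooling.

**Drawback in depth.** A GEN with one hidden layer can require $n-1$ hidden layers as a DeepSets network. Every order statistic has the same exact depth. For networks of order $k$ on tensors of order $k$, more than $n/k-2$ layers can be necessary.

**Exact compensation.** The implication above holds for every finite group and every $X$.

- It costs at most $D+O(\log D)$ extra layers (Theorem 6.1), which is optimal up to the logarithmic term.
- For permutation actions and bias-free rational targets, it costs a polynomial factor in size over a finite-precision approximation (Theorem 6.2).
- For point clouds, both bounds hold at once, for arbitrary real weights (Theorem 6.3).
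- With features on $X\times X$, the extra depth drops to $O(\log D)$ (Theorem 6.6).

## 2 Related Works

**Enforcing equivariance.** Agrawal & Ostrowski (2022) and Chen et al. (2026) treat two-layer invariant ReLU networks. Bökman & Kahl (2023) ask when a deep equivariant network can be rewritten with equivariant layers. Shahverdi et al. (2026) obtain such a rewriting under an identifiability assumption, which is not available for general deep ReLU networks.

**Equivariant architectures.** We use the layers of Zaheer et al. (2017) and Maron et al. (2019). Pacini et al. (2025) prove approximation up to the separation power of an architecture, and Siegel et al. (2026) give approximation rates. Bhattacharyya (2026) simulates symmetric networks on sets with small overhead, for Boolean or quantized inputs. None of these results gives equality on real inputs.

Amir et al. (2023) and Reshef & Dym (2025) show that one piecewise linear pooling is not injective. Their idea of perturbing coincident points within a linear region is the starting point of Theorem 4.1. Sorted projections are injective (Balan et al., 2022), and Dym et al. (2024) order a point cloud along several directions. We borrow both ideas in Theorem 6.3. Those works take sorting as a primitive, whereas we build it from equivariant layers.

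**Exact representation.** Unconstrained networks compute the maximum in logarithmic depth (Arora et al., 2018; see Bakaev et al., 2025a, and Rueß et al., 2026, for improvements). Depth lower bounds are known for integer weights (Haase et al., 2023) and input-convex networks (Bakaev et al., 2025b). Theorem 6.2 uses the decomposition of Frank & Tardos (1987), and is in the spirit of the Boolean-to-real transfer theorem of Fournier & Koiran (2000). Their algorithms can branch, which a ReLU network cannot do, and they need not respect a symmetry.

## 3 Problem Settings

**General networks (GNs).** Let $\sigma(t)=\max(t,0)$ and $\operatorname{clip}(t;a,b)=a+\sigma(t-a)-\sigma(t-b)$. For $a\le b$, this is the point of $[a,b]$ nearest to $t$. A GN of *depth* $L$ on $\mathbb R^D$ computes

$$
h^0=x,\qquad h^\ell=\sigma\big(A_\ell(h^0,\dots,h^{\ell-1})\big)\ \ (1\le \ell\le L),\qquad F(x)=A_{L+1}(h^0,\dots,h^L),
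$$

with affine maps $A_\ell$. Its *size* is the number of hidden neurons. The skip connections can be removed using $t=\sigma(t)-\sigma(-t)$. This preserves depth and equivariance and multiplies the size by $O(L)$.

GNs compute continuous piecewise linear (CPWL) functions with finitely many pieces. Conversely, every CPWL function on $\mathbb R^D$ is a GN of depth $\lceil\log_2(D+1)\rceil$ (Arora et al., 2018).

**General equivariant networks (GENs).** A finite group $G$ acts linearly on the input and the output. A GEN is a GN whose function is equivariant. Unless stated otherwise, the output is invariant.

**Layer-wise equivariant networks (LENs).** Let $X$ be a nonempty finite $G$-set. In a LEN of *type* $X$, layer $\ell$ takes values in $\mathbb R^{X\times[w_\ell]}$ and every $A_\ell$ is equivariant. The *width* is the largest number of channels $w_\ell$, and the size is $|X|\sum_\ell w_\ell$. Up to positive scalings, permutations are the only hidden actions that commute with ReLU (Godfrey et al., 2022).

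A LEN has *order* $k$ if $G=S_n$ and $X=[n]^k$. Order 1 is the deep DeepSets architecture, with layers $h_i\mapsto\sigma(Wh_i+W'\sum_jh_j+b)$.

We use two elementary constructions.

- A *global value* is an invariant affine function of the layers computed so far. It can be copied to all positions, so a LEN can run any GN on global values with one channel per neuron.
- Multiplying all biases of a LEN $H$ by a global value $\mu$ gives a LEN $H^\circ$ with $H^\circ(\mu u,\mu)=\mu H(u)$ for $\mu\ge0$.

**Expressive power.** We ask for the least depth and size at which a LEN equals a target on all of $\mathbb R^D$. When equality is impossible, we measure the uniform error on the unit cube.

## 4 Flat Patches and Pooled Thresholds

### 4.1 Shallow LENs Imply Flat Patches

Consider inputs in $\mathbb R^{[n]^k}$. For $C\subseteq[n]$, let $W_C$ be the space of symmetric tensors $u$ that vanish except at tuples of $k$ distinct elements of $C$ and have zero marginals. Indexing entries by $k$-subsets $I\subseteq C$, the latter condition is $\sum_{I\supseteq J}u_I=0$ for every $(k-1)$-subset $J\subseteq C$. For $k=1$, these are the vectors supported on $C$ with sum zero.

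A *patch* with cluster $C$ and radius $\delta$ is a set $\{p+u:u\in W_C,\ \|u\|_\infty\le\delta\}$, where $p$ is fixed by every permutation of $C$.

**Theorem 4.1.** *An invariant LEN of order $k$, width $w$ and depth $L\le n/k-2$ is constant on a patch in the unit cube with $|C|=n-kL$ and radius*

$$
\delta_L=\tfrac12\big(4n^k(w+1)\big)^{-L}.
$$

*For $k=1$ and any $0\le a\le L$, we can also arrange that, throughout the patch, $a$ coordinates lie above the cluster and the other $L-a$ lie below it.*

The proof is in Appendix A.

### 4.2 Pooled Thresholds Imply Sorting

Let $z_1\ge\dots\ge z_n$ be the sorted entries of $x\in\mathbb R^n$, and define

$$
\Phi(t)=\sum_i\sigma(x_i-t),\qquad U_k(t)=kt+\Phi(t).
$$

If $t$ is a global value, one more channel makes $\Phi(t)$ a global value. Since $t+\sigma(z_i-t)\ge z_i$, we have the well-known relation (Ogryczak & Tamir, 2003)

$$
U_k(t)\ge z_1+\dots+z_k,\qquad\text{with equality if } z_{k+1}\le t\le z_k, \tag{1}
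$$

where $z_0=\infty$ and $z_{n+1}=-\infty$. In particular, $z_1+\dots+z_k=\min_iU_k(x_i)$. So a GN computes any order statistic, including the median, in depth $O(\log n)$ and polynomial size.

A LEN of order 1 cannot directly take this minimum over positions. It can instead compute global values that lie in smaller and smaller windows of ranks.

**Theorem 4.2.** *For $1\le i\le j\le n$, define, in order of decreasing $j-i$,*

$$
T_{i,j}=\frac{U_j(T_{i,j+1})-U_{i-1}(T_{i-1,j})}{j-i+1}.
$$

*The first term of the numerator is read as $\sum_lx_l$ when $j=n$, and the second as $0$ when $i=1$. Then $z_j\le T_{i,j}\le z_i$. Consequently, a bias-free LEN of order 1, depth $n-1$ and width $n-1$ outputs $(z_1,\dots,z_n)$.*

*Proof.* Put $a=T_{i,j+1}$, or $a=z_n$ if $j=n$. Put $b=T_{i-1,j}$, or $b=z_1$ if $i=1$. By (1), the numerator is $U_j(a)-U_{i-1}(b)$ in all cases. By induction, $a\in[z_{j+1},z_i]$ and $b\in[z_j,z_{i-1}]$. Thus $\sigma(z_l-a)-\sigma(z_l-b)$ equals $b-a$ for $l<i$ and equals $0$ for $l>j$. Therefore

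$$
T_{i,j}=\frac1{j-i+1}\sum_{l=i}^j\big(a+\sigma(z_l-a)-\sigma(z_l-b)\big).
$$

If $a\le b$, each summand is the point of $[a,b]$ nearest to $z_l$. It lies in $[z_j,z_i]$ because $a\le z_i$ and $b\ge z_j$. If $a>b$, each summand lies in $[b,a]\subseteq[z_j,z_i]$. This proves the inequalities, and so $T_{i,i}=z_i$.

The value $T_{1,n}$ is linear in $x$. Layer $\ell$ evaluates $\Phi$ at the $\ell$ values whose windows have length $n-\ell+1$. This yields all values with windows of length $n-\ell$. ∎

## 5 Drawback of Equivariance in Depth

**Example 5.1.** Let $s(x)=\sum_{\{\xi,\eta\}}|x_\xi-x_\eta|$, summed over unordered pairs of input coordinates. This is a GEN with one hidden layer. For three coordinates, $s(a,b,0)/2=\max(|a|,|b|,|a-b|)$, the target that Chen et al. use to separate three neurons from six. In higher dimension it separates depths.

**First-order networks.** Here the two tools match exactly.

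**Theorem 5.2.** *Let $n\ge2$. With unlimited width, the least depth of an invariant LEN of order 1 is exactly $n-1$ for each of the following tasks:*

1. *computing $s$ on $\mathbb R^n$;*
2. *computing a given order statistic, such as the maximum or the median;*
3. *mapping the multisets of $n$ points of $\mathbb R^d$ injectively to vectors, for a given $d\ge1$.*

*Proof.* Suppose $L\le n-2$, and take the patch of Theorem 4.1.

For task 1, let $u$ have entries $\delta_L$ and $-\delta_L$ at two points of $C$ and zeros elsewhere. Every term of $s$ is convex, and the term of these two points gives

$$
s(p+u)+s(p-u)-2s(p)\ge4\delta_L. \tag{2}
$$

So $s$ is not constant on the patch. In particular, the patch contains different multisets, which settles task 3 after restricting the points to a line.

For the $j$-th largest entry, take $a=\min(j-1,L)$. On the patch, this entry is a constant plus the $(j-a)$-th largest entry of $u|_C$. That is nonzero whenever $u|_C$ has no zero entry, so the target is again not constant.

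The upper bounds follow from Theorem 4.2 and the identity $s=\sum_j(n+1-2j)z_j$. For task 3 with $d>1$, see the end of the proof of Theorem 6.3. ∎

**Higher-order networks.** The obstruction persists when data and features have the same order, as for edge features on weighted graphs.

**Theorem 5.3.** *A LEN of order $k$, width $w$ and depth $L\le n/k-2$ has uniform error at least $\delta_L$ for $s$ on $[0,1]^{[n]^k}$.*

*Proof.* The cluster contains $k$ disjoint pairs. Mark one point in each pair. If $I$ contains one point of each pair, let $u_I=\pm\delta_L$ according to the parity of its number of marked points. Otherwise let $u_I=0$. Then $u\in W_C$, and two entries of opposite sign give (2). The LEN has the same value at $p$ and $p\pm u$, so its error at one of these points is at least $\delta_L$. ∎

## 6 Exact Compensation

### 6.1 Realizable Case

We first show that an architecture can compute every ReLU network that it can approximate.

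**Theorem 6.1.** *Let $G$ be a finite group acting linearly on $\mathbb R^D$, and let $X$ be a nonempty finite $G$-set. Suppose a CPWL function $F:\mathbb R^D\to\mathbb R$ is a pointwise limit of invariant LENs of type $X$ and depth $L$, with arbitrary widths and arbitrary entrywise activations. Then $F$ is a ReLU LEN of type $X$ and depth at most*

$$
L+D+\lceil\log_2(2D+1)\rceil+2 .
$$

The proof is in Appendix B. The maximum is a pointwise limit of LENs of order 1 and depth 2 (Section 6.2). By Theorem 5.2, the bound is therefore optimal up to $O(\log D)$.

Theorem 6.1 does not control the size. The next theorem does, in terms of a network that only has to work in finite precision.

**Theorem 6.2.** *There is a polynomial $\beta$ with the following property. Suppose $G$ permutes the $D$ input coordinates, and these can be identified with an invariant subset of $X\times[c]$ for some $c\le D$. Let $F$ be an invariant, positively homogeneous CPWL function whose linear pieces have integer coefficients of absolute value at most $2^b$. Suppose a LEN $A$ of type $X$, size $m$ and depth $L$ satisfies*

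$$
|A(u)-F(u)|\le\tfrac14\qquad\text{for all }u\in\mathbb Z^D\text{ with }\|u\|_\infty\le2^{\beta(D,b)}.
$$

*Then a LEN of type $X$, size $\operatorname{poly}(D,b)\,(m+|X|)$ and depth $L+\operatorname{poly}(D,b)$ equals $F$ on all of $\mathbb R^D$.*

The proof is in Appendix C. By homogeneity, uniform error $2^{-\beta-2}$ on $[-1,1]^D$ suffices for the hypothesis. After clearing denominators, every bias-free GEN with rational weights is an admissible target, with $b$ polynomial in its description length. So, for these targets, a superpolynomial gap between GENs and LENs of type $X$, with $|X|$ polynomial, must already appear at polynomial precision.

The theorem also has content for the trivial group. There, a Boolean circuit evaluating $F$ on integers supplies $A$, through operations (i) and (iv) of Appendix C. For example, the maximum weight of a matching is computed on all real edge weights by a ReLU network of polynomial size. This case was raised by Hertrich & Sering (2023).

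For point clouds, no approximating network is needed and the weights may be arbitrary.

**Theorem 6.3.** *Let $F$ be an $S_n$-invariant GEN $\mathbb R^{n\times d}\to\mathbb R$, or an $S_n$-equivariant GEN $\mathbb R^{n\times d}\to\mathbb R^n$, of size $m$ and depth $L$. Then $F$ is a LEN of order 1, size at most $dn^3m+\operatorname{poly}(n,d)$, and depth $L+n+O(\log nd)$.*

*Proof.* Let $J=(d-1)n(n-1)+1$ and $v_j=(1,j,\dots,j^{d-1})$ for $j\in[J]$. Any $d$ of these vectors are independent. Hence there is $\gamma>0$ such that each $u\in\mathbb R^d$ violates $|\langle v_j,u\rangle|\ge\gamma\|u\|_\infty$ for at most $d-1$ indices $j$. Call $j$ *good* for $x$ if this inequality holds for all differences $u=x_i-x_l$. At most $(J-1)/2$ indices are not good.

Use Theorem 4.2 to sort, in parallel, the projections of the points onto $v_j$ and onto $v_j+\gamma e_a$, for all $j\in[J]$ and $a\in[d]$. Let column $a$ of $y^j\in\mathbb R^{n\times d}$ be the second sorted list minus the first, divided by $\gamma$. If $j$ is good, a permutation that sorts the projections onto $v_j$ also sorts those onto each $v_j+\gamma e_a$. So $y^j$ is $x$ with its rows permuted.

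The entries of $y^j$ are global values, so we can run $F$ on each $y^j$. In the invariant case, output the median of $F(y^1),\dots,F(y^J)$. A majority of these values equal $F(x)$.

In the equivariant case, $F$ is Lipschitz, so swapping two rows shows that $|F(x)_i-F(x)_l|\le\Lambda\|x_i-x_l\|_1$ for some constant $\Lambda$. Thus, for good $j$,

$$
F(x)_i=\min_l\big(F(y^j)_l+\Lambda\|x_i-y^j_l\|_1\big).
$$

Compute the right side at each position $i$ and take the median over $j$. The copies of $F$ use $nJm\le dn^3m$ neurons.

Finally, any two inputs have a common good index. So $(y^1,\dots,y^J)$, computed in depth $n-1$, is injective on multisets. ∎

### 6.2 Non-realizable Case

Below the critical depth, extra width reduces the error only polynomially.

**Theorem 6.4.** *Let $2\le L\le n-2$ and $w\ge8$. The best uniform error $\varepsilon$ for the maximum on $[0,1]^n$, over LENs of order 1, depth $L$ and width $w$, satisfies*

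$$
\tfrac14\big(4n(w+1)\big)^{-L}\le\varepsilon\le\tfrac12\big(2/\lfloor w/2\rfloor\big)^{\lfloor L/2\rfloor}.
$$

*In particular, $\varepsilon=w^{-\Theta(L)}$ for $w\ge n$.*

*Proof.* On the patch of Theorem 4.1 with $a=0$, the maximum varies by at least $\delta_L$. This gives the lower bound.

For the upper bound, suppose a global value $t$ is within $\Delta$ of $z_1$. Initially, $t=\Delta=1/2$. Put $Q=\lfloor w/2\rfloor$, $\Delta'=2\Delta/Q$ and $t_j=t-\Delta+j\Delta'$ for $0\le j\le Q$. The difference $\Phi(t_j)-\Phi(t_{j+1})$ is at least $\Delta'$ if $t_{j+1}\le z_1$, and is zero if $t_j\ge z_1$. So

$$
t_0+\sum_{j<Q}\operatorname{clip}\big(\Phi(t_j)-\Phi(t_{j+1});0,\Delta'\big)
$$

is within $\Delta'$ of $z_1$. This step takes two layers of width at most $w$, and we repeat it. ∎

A single step with $\Delta\to\infty$ and $\Delta'\to0$ gives the pointwise approximation used after Theorem 6.1.

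### 6.3 Enlarged LEN with Smaller Depth

Theorem 4.1 forces a network to resolve nested clusters one after another. Features on pairs let it treat all scales at once.

**Lemma 6.5.** *There is a bias-free LEN on $\mathbb R^N$ of order 2, constant depth and size $\operatorname{poly}(N)$ with $N^2$ invariant outputs such that, on every input, at least one output is the maximum.*

**Theorem 6.6.** *LENs of order 2 sort $n$ numbers in depth $O(\log n)$ and polynomial size. They compute the GENs of Theorem 6.3 in depth $L+O(\log nd)$ and size $dn^4m+\operatorname{poly}(n,d)$. Moreover, the function in Theorem 6.1 is a LEN of type $X\times X$ and depth $L+O(\log 2D)$.*

Both proofs are in Appendix D.

## 7 Conclusions

For invariant ReLU targets, exact representation by a fixed equivariant architecture is possible whenever approximation is. In the worst case, the extra depth equals the input dimension up to a logarithmic term. DeepSets attain this cost, additional channels cannot reduce it, and pair features make it logarithmic. For permutation actions and bias-free rational targets, the extra size is polynomial.

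For general groups, our depth and size bounds come from different constructions, and it is open whether both can be attained together. All results concern representation, and we make no claim about training.

## A Proof of Theorem 4.1

**Invariant linear forms.** Let $T\subseteq C$ with $|T|\le k$, and let $\lambda$ be a linear form on $W_C$ that is invariant under permutations of $C\setminus T$. We claim that $\lambda$ is a multiple of $u_T$ if $|T|=k$, and is zero otherwise.

Write $\lambda(u)=\sum_Ic_Iu_I$. After averaging over those permutations, $c_I$ depends only on $I\cap T$. Hence $\lambda$ is a combination of the forms $\sum_{I\supseteq J}u_I$ with $J\subseteq T$. These vanish when $|J|=k-1$, and by double counting also when $|J|<k-1$. The claim follows.

**Nested patches.** We construct nested patches of radii $\delta_\ell$ and cluster sizes $n-k\ell$ on which $h^0,\dots,h^\ell$ are affine. Start with $C=[n]$ and the point $p$ with all entries $1/2$.

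Suppose patch $\ell<L$ is given. The next preactivation at a position $\xi$ is affine in $u$. It is also invariant under the permutations of $C$ that fix $\xi$. By the claim, it is constant unless $\xi$ consists of $k$ distinct elements of $C$. In that case, in channel $c$, it equals $\alpha_c+\beta_cu_\xi$. By equivariance, $\alpha_c$ and $\beta_c$ do not depend on the choice of such a $\xi$.

Remove a set $R$ of $k$ points from $C$, leaving $C'$. Define a tensor by $e_I=f(|I\cap R|)$ for $I\subseteq C$, where

$$
f(0)=1,\qquad (k-j)f(j+1)+(|C'|-k+1+j)f(j)=0\quad(0\le j<k).
$$

The recurrence says exactly that the marginals vanish. So $e\in W_C$, and $\|e\|_\infty\le n^k$. Moreover, $e$ is fixed by permutations of $C'$ and equals $1$ on its $k$-subsets.

The interval $(0,\delta_\ell/(2n^k))$ contains at most $w$ of the numbers $-\alpha_c/\beta_c$ with $\beta_c\ne0$. It therefore contains an interval $(\tau-\delta_{\ell+1},\tau+\delta_{\ell+1})$ that avoids them. The same holds for the reflected interval, so we may choose the sign of $\tau$.

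Take the patch with center $p+\tau e$, cluster $C'$ and radius $\delta_{\ell+1}$. It lies in the old patch, because $W_{C'}\subseteq W_C$ and $\|\tau e\|_\infty+\delta_{\ell+1}\le\delta_\ell$. On it, each preactivation is constant or has the form $\alpha_c+\beta_c(\tau+u_\xi)$, which does not change sign. Hence $h^{\ell+1}$ is affine there.

On the last patch, the output is affine and invariant. It is constant by the claim with $T=\emptyset$.

For $k=1$, the removed coordinate of the new center differs from its cluster coordinates by $-\tau|C|$, and $|\tau|\ge\delta_{\ell+1}$. So it stays below the new cluster if $\tau>0$ and above it if $\tau<0$. Choosing the signs gives the last assertion. ∎

The argument also yields a patch of positive radius if $\sigma$ is replaced by any CPWL map of the channel vector at each position, since such a map has finitely many breakpoints on a line. Deep pointwise networks between the poolings therefore do not evade Theorem 5.2.

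## B Proof of Theorem 6.1

Choose a basis of the equivariant linear maps $\mathbb R^D\to\mathbb R^X$, with $c$ elements, and stack it into $v:\mathbb R^D\to\mathbb R^{X\times[c]}$. Every LEN of type $X$ can be written as a LEN with input $v(x)$. If $c=0$, then $F$ is constant. Otherwise put $N=c|X|$, and let $z$, $\Phi$ and $U_k$ refer to the $N$ entries of $v(x)$.

**Lemma B.1.** *A bias-free LEN of type $X$ and depth $D$ computes finitely many global vectors, called candidates, such that for every $x$ one of them equals $z$.*

*Proof.* For an ordering $\pi$ of the entries and $0\le k\le N$, let $S_k^\pi$ be the linear form in $x$ that sums the first $k$ entries of $v(x)$. Call $K\subseteq\{0,\dots,N\}$ *closed* for $\pi$ if it contains every $k$ with $S_k^\pi\in\operatorname{span}\{S_j^\pi:j\in K\}$.

For each $\pi$, each $K$ and each $k$ with $S_k^\pi$ in that span, fix one expansion $S_k^\pi=\sum_{j\in K}\lambda_jS_j^\pi$. To *complete* a finite family of global values, add all sums $\sum_j\lambda_jf_j$ with these coefficients and with the $f_j$ in the family. This needs no layer and keeps the family finite.

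Let $\mathcal F_0$ be the completion of the family consisting of $0$ and the sum of all entries. To obtain $\mathcal F_{\ell+1}$, add all values $U_k((f-f')/j)$ with $f,f'\in\mathcal F_\ell$ and $j,k\in[N]$, and then complete. This takes one layer.

Fix $x$ and an ordering $\pi$ that sorts $v(x)$. We show by induction that there is a closed set $K\supseteq\{0,N\}$ with two properties:

- for each $k\in K$, some $f\in\mathcal F_\ell$ has $f(x)=S_k^\pi(x)$;
- either $K$ contains every index, or its forms span a space of dimension at least $\ell$.

For $\ell=0$, take the closure of $\{0,N\}$. If $K$ misses an index, it has consecutive elements $a<b$ with $b-a\ge2$. The number $t=(S_b^\pi(x)-S_a^\pi(x))/(b-a)$ is the mean of $z_{a+1},\dots,z_b$. So $t\in[z_{k+1},z_k]$ for some $a<k<b$, and $U_k(t)=S_k^\pi(x)$ by (1). Since $K$ is closed, adding $k$ increases the dimension. Now take the closure.

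At $\ell=D$, the set $K$ contains every index. The candidates are the vectors $(f_k-f_{k-1})_{k\in[N]}$ with $f_0,\dots,f_N\in\mathcal F_D$. ∎

**Lemma B.2.** *Let $E:\mathbb R^D\to\mathbb R^M$ be positively homogeneous and CPWL. If a CPWL function $F$ is constant on the fibers of $E$, then $F=\Psi\circ E$ for a GN $\Psi$ of depth $\lceil\log_2(2D+1)\rceil$.*

*Proof.* The differences $E(x)-E(y)$ lie in finitely many subspaces of dimension at most $2D$. A generic linear map to $\mathbb R^{2D}$ is injective on each of them. So we may assume $M=2D$ without changing the fibers.

We next prove a Hoffman-type bound. The function $e(x,y)=\|E(x)-E(y)\|_1$ is linear on each of finitely many polyhedral cones covering $\mathbb R^{2D}$. Write a point of a cone as a nonnegative combination of its generators, and drop the generators with $e>0$. This moves the point by at most a constant times $e(x,y)$ and reaches a zero of $e$. The function $F(x)-F(y)$ is Lipschitz and vanishes at these zeros. Hence $|F(x)-F(y)|\le\Lambda e(x,y)$ for some $\Lambda$.

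Now use McShane's extension formula,

$$
\Psi(u)=\inf_x\big(F(x)+\Lambda\|E(x)-u\|_1\big).
$$

The bound shows that $\Psi$ is finite and that $\Psi\circ E=F$. On a polyhedron where $E$ and $F$ are affine, the infimum is the value of a linear program whose right-hand side is affine in $u$. That value is CPWL in $u$. So $\Psi$ is a finite minimum of CPWL functions on $\mathbb R^{2D}$, and the theorem of Arora et al. applies. ∎

**Construction of $E$.** Define the *rank pattern* of $x$ by $\kappa(x)_i=\#\{k:z_k<v(x)_i\}$ for $i\in X\times[c]$. There are finitely many patterns. For each pair of patterns separated by some invariant ReLU LEN of type $X$ and depth $L+1$, fix one such LEN. Call this finite collection $\mathcal H$.

For each candidate $\hat z$ and each $j<N$, put $\mu=\hat z_j-\hat z_{j+1}$ and

$$
R_i=\sum_k\operatorname{clip}\big(v(x)_i-\hat z_k;0,\mu\big).
$$

Let $E(x)$ list all candidates, all values $\Phi(\hat z_k)$, and all values $H^\circ(R,\mu)$ with $H\in\mathcal H$. Then $E$ is a bias-free LEN of depth $D+1+(L+1)$.

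**$F$ is constant on the fibers of $E$.** Suppose $E(x)=E(y)$. By (1) and Lemma B.1, $z_1+\dots+z_k$ is the minimum of $U_k$ over all entries of all candidates. So $v(x)$ and $v(y)$ have the same sorted vector $z$. If $z$ is constant, then $v(x)=v(y)$ and $F(x)=F(y)$.

Otherwise, choose a candidate equal to $z$, and let $\mu$ be its smallest positive gap. Then $R=\mu\kappa(x)$ at $x$ and $R=\mu\kappa(y)$ at $y$. So every $H\in\mathcal H$ agrees on the two patterns. Hence no ReLU LEN of type $X$ and depth $L+1$ separates them.

Suppose one of the approximating LENs separated $x$ from $y$. The entrywise map $j\mapsto z_{N-j}$ sends $\kappa(x)$ to $v(x)$ and $\kappa(y)$ to $v(y)$. On these two inputs, this map and all the activations are evaluated at finitely many numbers. Each can therefore be replaced by an affine combination of ReLUs, at the cost of more channels. This gives a ReLU LEN of depth $L+1$ separating the patterns, a contradiction.

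Passing to the limit gives $F(x)=F(y)$. Lemma B.2 finishes the proof. ∎

## C Proof of Theorem 6.2

We use two polynomial-time algorithms, and hence Boolean circuits of polynomial size.

- Given $\alpha\in\mathbb Q^D$ and rational $0<\varepsilon<1$, one can find $v\in\mathbb Z^D$ and an integer $1\le q\le2^{D(D+1)/4}\varepsilon^{-D}$ with $\|q\alpha-v\|_\infty\le\varepsilon$ (Lenstra et al., 1982).
- One can find an integer solution of a rational linear system whenever one exists (Kannan & Bachem, 1979).

Set $B=2^{b+1}D$, $Q=2^{D^2}(4B)^D$, $P=4BQ$ and $J=4D^2$. Take a polynomial $\beta\ge D\log_2P$. Below, "poly" means polynomial in $D$ and $b$.

**Step 1: sorting.** A LEN of order 1 on the $D$ coordinates is a LEN of type $X$ with $c$ times as many channels. So Theorem 4.2 makes the sorted vector $z$ global. Write $x=\pi z$ with $\pi\in S_D$, and put $f(y)=F(\pi y)$.

Call a nonzero $a\in\mathbb Z^D$ *small* if $\|a\|_1\le B$. Differences of distinct gradients of $f$ are small. So $f$ is linear on each chamber of the arrangement of hyperplanes with small normals. Fix a closed chamber $\Gamma$ containing $z$, and let $g\in\mathbb Z^D$ be the gradient of $f$ on it.

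**Step 2: the Frank–Tardos decomposition, with offsets.** Fix $\theta_1,\dots,\theta_D\in\{0,1/J,\dots,(J-1)/J\}$, and put $y_1=z$. In round $t$, let $\mu_t=\|y_t\|_\infty$, and stop if it is zero. Otherwise apply the first algorithm, with $\varepsilon=1/(4B)$, to

$$
\alpha_i=\lfloor Py_{t,i}/\mu_t+\theta_t\rfloor/P .
$$

It returns $q_t\le Q$ and $v_t$. Put $y_{t+1}=q_ty_t-\mu_tv_t$. Since $|\alpha_i-y_{t,i}/\mu_t|\le1/P$, we have

$$
\mu_{t+1}\le\mu_t/(2B),\qquad\|v_t\|_\infty\le Q .
$$

If $y_{t,i}\in\{0,\pm\mu_t\}$, then $y_{t+1,i}$ is an integer multiple of $\mu_t$, hence zero. So the support shrinks in every round, and $y_{T+1}=0$ for some $T\le D$.

Let $a$ be small, and suppose $s$ is the first index with $\langle a,v_s\rangle\ne0$. Then

$$
q_1\cdots q_s\langle a,z\rangle=\mu_s\langle a,v_s\rangle+\langle a,y_{s+1}\rangle,\qquad|\langle a,y_{s+1}\rangle|\le\mu_s/2. \tag{3}
$$

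Define integer vectors $u_0=0$ and $u_t=Pu_{t-1}+v_t$. They satisfy $\|u_t\|_\infty\le P^D$. If $\langle a,u_t\rangle\ne0$, then $s\le t$. Since $P-1>BQ$, the number $\langle a,u_t\rangle$ then has the sign of $\langle a,v_s\rangle$, which by (3) is the sign of $\langle a,z\rangle$. Thus $u_t\in\Gamma$, and

$$
f(u_t)=\langle g,u_t\rangle. \tag{4}
$$

Now take $a=e_k-e_l$. If $u_{t,k}\ne u_{t,l}$, then (3) gives $|z_k-z_l|\ge\mu_t/(2Q^D)$. So, with $\Lambda=4(PQ)^D$,

$$
\mu_t|u_{t,k}-u_{t,l}|\le\Lambda|z_k-z_l|\qquad\text{for all }k,l. \tag{5}
$$

**Step 3: a formula without division.** Let $V_t=\operatorname{span}(v_1,\dots,v_t)=\operatorname{span}(u_1,\dots,u_t)$. The lattice $V_t\cap\mathbb Z^D$ is a direct summand of $\mathbb Z^D$. So there is an integer matrix $\Pi_t$ that has image $V_t$ and is the identity on $V_t$. These are linear conditions, and the second algorithm computes such a $\Pi_t$ from $v_1,\dots,v_t$. With $\Pi_0=0$, put

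$$
r_t=(I-\Pi_{t-1})z,\qquad g_t=(\Pi_t-\Pi_{t-1})^\top g .
$$

We record four facts.

1. We have $r_1=z$ and $r_{t+1}=(I-\Pi_t)r_t$. Also $r_{T+1}=0$, because $z\in V_T$.
2. Since $y_t-q_1\cdots q_{t-1}z\in V_{t-1}$, we have $r_t=(I-\Pi_{t-1})y_t/(q_1\cdots q_{t-1})$. Hence $\|r_t\|_\infty\le2^{\mathrm{poly}}\mu_t$.
3. The columns of $\Pi_t-\Pi_{t-1}$ lie in $V_t$. By (4), the integer vector $g_t$ is computable in polynomial time from $v_1,\dots,v_t$ and $f(u_1),\dots,f(u_t)$.
4. The matrix $\Pi_t-\Pi_{t-1}$ vanishes on $V_{t-1}$, so $\langle g_t,r_t\rangle=\langle g_t,z\rangle$.

Summing the last identity gives

$$
\sum_{t\le T}\langle g_t,r_t\rangle=\langle g,\Pi_Tz\rangle=\langle g,z\rangle=F(x). \tag{6}
$$

**Step 4: the network for fixed offsets.** We store an integer *at unit* $\mu>0$ by representing each of its two's complement digits as a global value in $\{0,\mu\}$. The integer times $\mu$ is then linear in these values. The following operations take polynomially many channels.

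- **(i)** *Evaluate a Boolean circuit.* Use $\mu-a$ for NOT and $\sigma(a+a'-\mu)$ for AND.
- **(ii)** *Pass to a smaller unit $\mu'$.* Replace each digit $a$ by $\min(a,\mu')$.
- **(iii)** *Multiply a stored integer by a real $r$ with $|r|\le K\mu$, for a fixed $K$.* The product of $r$ and the digit represented by $a$ is $\operatorname{clip}(r;-Ka,Ka)$. If $r=0$, this is zero for every $a$.
- **(iv)** *Store $\lfloor r/\mu\rfloor$, if $|r/\mu|<2^{\mathrm{poly}}$ and $r/\mu$ is at least a fixed $\eta>0$ away from $\mathbb Z$.* Add a fixed integer multiple of $\mu$ to make $r$ positive. For decreasing $j$, extract the digit $a=\operatorname{clip}((r-2^j\mu)/\eta;0,\mu)$ and subtract $2^ja$ from $r$. Undo the shift by (i).

Call the offsets *good* for $z$ if every number $Py_{t,i}/\mu_t+\theta_t$ with $t\le T$ is at least $1/(2J)$ away from $\mathbb Z$. Assume for now that they are good.

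The network has $D$ rounds, and round $t\le T$ works at unit $\mu_t$. It obtains $q_t$ and $v_t$ by (iv) and (i), then $y_{t+1}$ by (iii). It imports earlier integers by (ii) and computes $u_t$. By (5), position $i$ can then compute

$$
\mu_t(\pi u_t)_i=\min_k\big(\mu_tu_{t,k}+\Lambda|x_i-z_k|\big).
$$

This returns the integer vector to the original order using only equivariant layers. A copy of $A^\circ$ now gives the global value $\mu_tA(\pi u_t)$. Adding $\mu_t/2$ and applying (iv) with $\eta=1/4$ stores the integer $f(u_t)$.

Finally, the round computes $\Pi_t$ and $g_t$ by (i). It computes $r_{t+1}$ and $\langle g_t,r_t\rangle$ by (iii), which fact 2 allows. In rounds $t>T$ we have $r_t=0$, so these products vanish. By (6), the sum over all rounds is $F(x)$.

**Step 5: choosing the offsets.** We follow Adleman's (1978) method of fixing random choices. Draw the offsets independently and uniformly. Given the earlier offsets, each coordinate rules out at most one value of $\theta_t$. So, for a fixed $z$, the offsets are good with probability at least $1-D^2/J=3/4$.

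By induction on $t$, once the earlier decisions of Step 2 are fixed, each $y_{t,i}$ is an integer linear form in $z$ of $\ell_1$-norm at most $(2Q)^{t-1}$. The coordinate attaining $\mu_t$, the floors, and the test for goodness are then decided by signs of integer linear forms with coefficients at most $2^{\mathrm{poly}}$. There are $M=2^{\mathrm{poly}}$ such forms. They have at most $(2M+1)^D=2^{\mathrm{poly}}$ sign patterns on $\mathbb R^D$, and the pattern of $z$ determines which offset sequences are good for it.

Draw an odd number $\ell$ of independent offset sequences. By Hoeffding's inequality, a given pattern fails to have a good majority with probability at most $e^{-\ell/8}$. For some $\ell=\mathrm{poly}$, a union bound gives one list that has a good majority for every $z\in\mathbb R^D$.

Run Step 4 for each sequence in this list and output the median. The result equals $F(x)$ for every $x$. The network consists of $\ell D$ copies of $A^\circ$ and polynomially many other channels. The vectors $u_t$ do not depend on $A$, so all copies run in parallel. This gives the stated size and depth. ∎

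## D Proofs of Lemma 6.5 and Theorem 6.6

**An identity.** For $y\in\mathbb R^N$ with $N\ge2$, put $d_i=\max y-y_i$ and $e_i=\sum_j\sigma(y_j-y_i)$. Then $e_i=\psi(d_i)$, where $\psi(t)=\sum_j\sigma(t-d_j)$. The function $\psi$ is convex and strictly increasing on $[0,\infty)$, with $\psi(0)=0$.

Let $a_i=\#\{j:y_j\ge y_i\}$ and $b_i=\#\{j:y_j>y_i\}$. Then

$$
\max y=\frac1N\sum_iy_i+\sum_{i:e_i>0}\frac{e_i}{a_ib_i}. \tag{7}
$$

Indeed, the $a_i-b_i$ entries equal to $y_i$ together contribute the mean of the $b_i$ largest entries minus the mean of the $a_i$ largest. These contributions telescope.

**Counting and dividing.** Let $\eta=N^{-2}$. Call $R\in[1,2]$ *clear* for $y$ if no ratio $e_i/e_j$ with $e_j>0$ lies in $(R,R+\eta)$. At most $\binom N2$ ratios exceed $1$, so one of the $N^2$ values $1,1+\eta,\dots,2-\eta$ is clear. For clear $R$, the pair feature

$$
v_{ij}=\operatorname{clip}\big(3(e_i-Re_j)/\eta;\,0,e_i\big)
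$$

equals $e_i$ if $e_i>Re_j$, and equals $0$ otherwise.

Given $e$, the product $ke$ for an unknown $k\in[N]$, and $\Delta\in[0,e]$, two layers compute

$$
\frac\Delta k=\sum_{l=1}^N\frac1l\,\sigma\big(\Delta-|ke-le|\big). \tag{8}
$$

Both sides are zero if $e=0$.

**Proof of Lemma 6.5.** Run the following two stages for each of the $N^2$ values of $R$. We show that a clear value outputs the maximum.

In the first stage, let $C_i=\{j:e_i>Re_j\}$. If $e_i>0$, this set is nonempty and indexes the $|C_i|$ largest entries. We have

$$
\sum_jv_{ij}=|C_i|e_i,\qquad\sum_j\operatorname{clip}(y_j-y_i;0,v_{ij})=\sum_{j\in C_i}(y_j-y_i)\in[0,e_i].
$$

Divide the second quantity by $|C_i|$ using (8), and add $y_i$. The result $y_i'$ is the mean of $y$ over $C_i$. If $e_i=0$, the result is $y_i'=y_i$. So $\max y'=\max y$.

Each distance $\max y'-y_i'$ is one of $m_1,\dots,m_N$, where $m_k$ is the mean of the $k$ smallest $d_j$. We have $m_1=0$. For $k\ge2$, the next distance is therefore at least $km_k/(k-1)$, which gives

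$$
m_{k+1}\ge\frac{k^2}{k^2-1}\,m_k\ge(1+\eta)m_k .
$$

So distinct positive distances for $y'$ differ by a factor of at least $1+\eta$. Convexity gives $\psi(\lambda t)\ge\lambda\psi(t)$ for $\lambda\ge1$. Hence $R=1$ is clear for $y'$.

In the second stage, compute $e_i$ and $v_{ij}$ for $y'$ with $R=1$. Then

$$
\sum_jv_{ij}=b_ie_i,\qquad\sum_j\min(v_{ji},e_i)=(N-a_i)e_i .
$$

Two uses of (8) give $e_i/(a_ib_i)$, and (7) gives the maximum. Both stages are bias-free, have constant depth and use only features on pairs. ∎

**Proof of Theorem 6.6.** One layer of pair features computes $U_k(x_i)$ for all $i$ and $k$. Applying Lemma 6.5 to the vectors $(-U_k(x_i))_i$ gives candidates for every partial sum $z_1+\dots+z_k$ in constant depth.

By (1) with $k=1$, the maximum of a vector $y$ is the least value of $t+\sum_i\sigma(y_i-t)$ over its candidates $t$. Selecting it takes $O(\log n)$ more layers. This sorts $x$. Substituting this network for Theorem 4.2 in the proof of Theorem 6.3 gives the second assertion.

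For the last assertion, apply the constant-depth construction to the $N=c|X|$ entries of $v(x)$ in Appendix B. Features on pairs of entries form $c^2$ channels of type $X\times X$. Differences of the candidate partial sums give the conclusion of Lemma B.1 in constant depth. A layer of type $X$ is simulated by features that ignore the second index, so the rest of Appendix B applies unchanged. ∎
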